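# Hardness and approximation of optimal interpolation in a two-level iterative algorithm for the discretized three-temperature energy linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The physical-variable based coarsening two-level (PCTL) algorithm of Xu et al. solves three-temperature energy linear systems with a diagonal interpolation operator. Hao, Huang and Xu bounded its convergence factor with a view to optimizing the algorithm. We study how far a better interpolation can reduce this factor, for symmetric systems with $n$ cells and exact block solves.

Fix $0<\gamma<1/2$ and let $\varepsilon_n=2^{-(\log n)^{1-\gamma}}$. We prove that it is NP-hard to distinguish systems on which some diagonal interpolation has convergence factor at most $\varepsilon_n$ from systems on which every one has factor above $1-\varepsilon_n$. This holds for five-point systems on rectangular grids with polynomially bounded coefficient contrast.

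Conversely, for matrices with bounded stencil size, we give a polynomial-time setup whose preconditioned condition number is within a factor $O(n^6)$ of the best diagonal choice, independently of the coefficients. A two-cell example shows that the original rule has no coefficient-independent guarantee of this kind.

## 1. Introduction

We ask how much the PCTL algorithm [16, 12] can gain from a better interpolation operator. The algorithm is designed for the three-temperature (3-T) linear systems of radiation hydrodynamics,

$$
Ax:=\begin{bmatrix}A_r&0&-D_r\\0&A_i&-D_i\\-D_r&-D_i&A_e\end{bmatrix}
\begin{bmatrix}x_r\\x_i\\x_e\end{bmatrix}=b. \tag{1.1}
$$

Each block is $n\times n$, where $n$ is the number of cells, and $r,i,e$ stand for radiation, ions and electrons. We call $A$ a *3-T matrix* if it has the following properties.

1. The blocks $A_r,A_i,A_e$ are symmetric, with nonpositive off-diagonal entries.
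2. The blocks $D_r,D_i$ are diagonal, with positive diagonal entries.
3. Every row sum of $A$ is positive.

This is the class analyzed by Hao, Huang and Xu [10], with the sign of the coupling blocks made explicit.

Xu, Mo and An [16] introduced PCTL to reduce (1.1) to scalar diffusion problems. It combines block Gauss–Seidel smoothing with one coarse solve. Its interpolation is diagonal, so that the coarse matrix keeps a scalar diffusion stencil. Later work made the setup adaptive [12] and treated multigroup systems [17]. The bound of [10] on the convergence factor uses two parameters. One, $\rho_s$, measures the coupling. The other, $\rho_1$, measures the distance from the interpolation to the ideal one. That analysis is offered as a guide to optimizing the algorithm, and it points toward approximating the ideal interpolation more closely.

For general two-grid methods, the optimal interpolation without a sparsity constraint is spanned by generalized eigenvectors, and it can differ from the ideal one [8, 3]. With a prescribed sparsity pattern, the weights are usually found by minimizing a surrogate [4] or by learning [9, 13]. MacLachlan and Saad [14] pose the choice of the coarse *grid* as a hard combinatorial problem. We know of no earlier hardness result for the choice of the *weights* when the smoother, the coarse grid and the pattern are all fixed.

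Let $\rho(P)$ be the energy-norm convergence factor of PCTL with interpolation $P$ and exact block solves. Put $K(P)=1/(1-\rho(P))$, and let $K_*$ be the infimum of $K(P)$ over diagonal interpolations. We prove three results.

* **A lower bound (Theorem 3.6).** It is NP-hard to tell whether the best diagonal interpolation has factor near $0$ or near $1$. Unless P = NP, no polynomial-time setup always reaches the factor $1-\varepsilon_n$, even when diagonal weights in $\{0,1\}$ reach $\varepsilon_n$. This remains true if the setup may use stencils of radius $n^{1/2-\gamma}$ with polynomially bounded weights.
* **An unconditional obstruction (Theorem 4.1).** Every diagonal rule that does not read $A_e$ has an unbounded ratio $K(P)/K_*$ on two cells. This includes the original rule and every rule based only on the ideal interpolation.
* **An upper bound (Theorem 4.2).** A polynomial-time rule attains $K(P)=O(n^4m^2)K_*$ on every 3-T matrix with at most $m$ nonzero entries. Thus the unavoidable loss does not grow with the coefficients.

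Section 2 recalls the equations and the algorithm. Section 3 proves the lower bound, Section 4 proves the other two results, and Section 5 concludes.

## 2. 3-T energy equations and the PCTL algorithm

### 2.1. 3-T energy equations

In the symmetric case, an implicit time step with frozen coefficients has the form

$$
\begin{aligned}
\mu_\alpha T_\alpha-\nabla\cdot(\kappa_\alpha\nabla T_\alpha)+\omega_\alpha(T_\alpha-T_e)&=f_\alpha\qquad(\alpha=r,i),\\
\mu_eT_e-\nabla\cdot(\kappa_e\nabla T_e)+\omega_r(T_e-T_r)+\omega_i(T_e-T_i)&=f_e .
\end{aligned}
$$

A finite volume scheme with two-point fluxes gives (1.1).

We regard $A$ as a weighted network on the $3n$ unknowns and a ground node $0$. Distinct unknowns $a,b$ with $A_{ab}\ne0$ are joined by an edge of weight $w_{ab}=-A_{ab}$. This is a *face edge* if they belong to the same field, and an *exchange edge* otherwise. Each unknown also has a *ground edge*, whose weight is its row sum. With $x_0=0$,

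$$
\|x\|_A^2=\sum_{\{a,b\}}w_{ab}(x_a-x_b)^2 .
$$

Any positive weights on these edges define a 3-T matrix. We call it a *five-point* 3-T matrix if the cells form a rectangular grid and the face edges join horizontal and vertical neighbors.

The matrix $\mathcal D=\operatorname{diag}(A_r,A_i,A_e)$ has a network of the same kind. To obtain it, delete each exchange edge and add its weight to the ground edges of both ends.

### 2.2. PCTL algorithm

An *interpolation* is a matrix $P=(P_r^T,P_i^T,I)^T$. It is *diagonal* if $P_r$ and $P_i$ are diagonal, with arbitrary real entries.

**Algorithm 2.1** (one PCTL iteration).

1. Relax $x_r,x_i$ and then $x_e$, by exact block solves.
2. Replace $x$ by $x+P(P^TAP)^{-1}P^T(b-Ax)$.
3. Relax $x_e$ and then $x_r,x_i$, by exact block solves.

The ideal interpolation has $P_\alpha^{ex}=A_\alpha^{-1}D_\alpha$ and is generally dense. The original rule takes the diagonal $P_\alpha$ with $P_\alpha\mathbf 1=P_\alpha^{ex}\mathbf 1$.

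Let $M$ be the block upper triangular part of $A$, including the diagonal blocks. The error propagation matrix is

$$
E(P)=(I-M^{-1}A)\,T\,(I-M^{-T}A),\qquad T=I-P(P^TAP)^{-1}P^TA .
$$

It is singular, self-adjoint and positive semidefinite in the $A$-inner product. Hence

$$
\rho(P)=\|E(P)\|_A=\|T(I-M^{-T}A)\|_A^2, \tag{2.1}
$$

and $K(P)$ is the condition number of the preconditioned matrix $I-E(P)$.

The inequality $\rho(P)\le\theta$ says that $\theta A-AE(P)$ is positive semidefinite. For rational data this can be tested in polynomial time. Evaluating a given interpolation is therefore easy, and the difficulty lies in choosing one.

## 3. Hardness of optimizing the PCTL algorithm

Logarithms are to base $2$, and $\mathbf 1_C$ is the indicator vector of a set $C$. Inputs to algorithms are rational.

### 3.1. Convergence of the two-grid method

Since $M+M^T-A=\mathcal D$ is positive definite, the two-grid identity of Falgout, Vassilevski and Zikatanov applies.

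**Lemma 3.1** ([8]; see also [3, (2.1)]). *Let $\widetilde M=M\mathcal D^{-1}M^T$. For every interpolation $P$,*

$$
K(P)=\max_{x\ne0}\min_c\frac{\|x-Pc\|_{\widetilde M}^2}{\|x\|_A^2}.
$$

**Lemma 3.2.** *For every $z$, with $f=D_rz_r+D_iz_i$,*

$$
\|z\|_{\widetilde M}^2=\|z\|_A^2+f^TA_e^{-1}f. \tag{3.1}
$$

*Moreover,*

$$
\tfrac13K(P)\le\max_{x\ne0}\min_c\frac{\|x-Pc\|_{\mathcal D}^2}{\|x\|_A^2}\le3K(P). \tag{3.2}
$$

*Proof.* Put $a^2=\|z_r\|_{A_r}^2+\|z_i\|_{A_i}^2$ with $a\ge0$. Since $M^Tz=(A_rz_r,A_iz_i,A_ez_e-f)$,

$$
\|z\|_{\widetilde M}^2=a^2+\|z_e-A_e^{-1}f\|_{A_e}^2 .
$$

Expanding gives (3.1). The vector $(z_r,z_i,A_e^{-1}f)$ has nonnegative energy, so $\|A_e^{-1}f\|_{A_e}\le a$. The triangle inequality and $a^2+(a+b)^2\le3(a^2+b^2)$ give $\mathcal D/3\preceq\widetilde M\preceq3\mathcal D$. Lemma 3.1 now gives (3.2). ∎

We also use the Cauchy–Schwarz inequality in the following form. If $F$ is a set of at most $\ell$ edges, each of weight at least $w$, in the network of $X\in\{A,\mathcal D\}$, then

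$$
\sum_{\{a,b\}\in F}|z_a-z_b|\le\sqrt{\ell/w}\,\|z\|_X . \tag{3.3}
$$

### 3.2. A 3-T matrix that encodes a monotone formula

Consider a formula

$$
\Phi=\bigwedge_{a=1}^{L}\ \bigvee_{g=g_{a-1}+1}^{g_a}\ \bigwedge_{v\in S_g}X_v,\qquad 0=g_0<g_1<\dots<g_L=q,
$$

where the sets $S_g\subseteq\{1,\dots,V\}$ are nonempty. A set $Z$ of variables *satisfies* $\Phi$ if each clause $a$ has an index $g\in(g_{a-1},g_a]$ with $S_g\subseteq Z$. Let $\operatorname{opt}(\Phi)$ be the least size of such a set, and put $s=V+q$.

Computing $\operatorname{opt}(\Phi)$ is the minimum monotone satisfying assignment problem [1] at depth three. Its hardness is due to Dinur and Safra.

**Lemma 3.3** ([7]). *Fix $0<\gamma<1$. Given $\Phi$ and an integer $1\le k\le V$, it is NP-hard to distinguish $\operatorname{opt}(\Phi)\le k$ from $\operatorname{opt}(\Phi)>2^{(\log s)^{1-\gamma}}k$.*

We recall how this form follows from [5], as stated in [6, Theorem 1.5]. On inputs of length $\ell$, every NP language has a probabilistic proof verifier with $O(\log\ell)$ coins, a constant number $\nu$ of queries, perfect completeness, soundness error $\zeta=2^{-(\log\ell)^{1-\gamma/2}}$, and alphabet size polynomial in $1/\zeta$.

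If position $u$ is queried by $d_u$ coin sequences, give each pair of $u$ and a symbol $d_u$ variables. Use one clause for each coin sequence, and one term for each accepted answer, containing all variables of its pairs. A correct proof gives a satisfying set of size $k=\sum_ud_u$.

Conversely, a satisfying set of size at most $\Gamma k$ defines at each position the list of symbols all of whose variables it contains. For at least half of the coin sequences, the queried lists have total size at most $2\nu\Gamma$. A proof drawn at random from the lists is then accepted with probability at least $\frac12(2\nu\Gamma)^{-\nu}$. For $\Gamma=2^{(\log s)^{1-\gamma}}$ and large $\ell$, this exceeds $\zeta$.

**The interpolation class.** On a rectangular grid, let $\mathcal P(R,B)$ consist of the interpolations with these two properties:

* $(P_r)_{jl}=0$ if cells $j,l$ differ by more than $R$ in either grid coordinate;
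* $\sum_{l\ne j}|(P_r)_{jl}|\le B$ for every $j$.

The diagonal of $P_r$ and all of $P_i$ are unrestricted. In particular, the class contains every diagonal interpolation.

**The grid.** Fix $\Phi$, $k$, and integers $R\ge0$, $B\ge1$ and $1/\varepsilon\ge2$. Take $n_x=(2R+1)(q+1)$ columns and $V+R+1$ rows, so that $n=n_x(V+R+1)\ge4$.

Call the top row the *bus*, and fix one bus cell $o$. Divide the other cells into *slabs* $0,\dots,q$, each $2R+1$ columns wide. Write $[v,g]$ for the cell in row $v$ and in the middle column of slab $g$. The cells $\pi_a=[V+R,g_a]$, $0\le a\le L$, are the *ports*.

**The weights.** Put

$$
t=\frac{10^6B^2n^3}{\varepsilon^2},\qquad d=\frac{\varepsilon^2}{100\,k\,n_x\,t},
$$

and define the five-point 3-T matrix $A_\Phi$ by the following table.

| Edge | Location | Weight |
|---|---|---|
| electron face | within a slab | $t^2$ |
| | within the bus, or from a port to the bus | $t$ |
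| | elsewhere | $1$ |
| radiation face | on the segment from $[v,g-1]$ to $[v,g]$, for $v\in S_g$ | $t^2$ |
| | between other horizontal neighbors | $1$ |
| | between vertical neighbors | $t^{-2}$ |
| ion face | everywhere | $t^{-2}$ |
| electron–ion exchange | at a port | $t^2$ |
| | elsewhere | $t^{-2}$ |
| electron–radiation exchange | everywhere | $d$ |
| ground | electron unknown of $o$ | $t^{-1}$ |
| | every other unknown | $t^{-2}$ |

There are at most $11n$ edges, and all weights lie in $[t^{-2},t^2]$.

The idea is that $X_v$ is true when the radiation weights vanish on row $v$. The constant error must be approximated well, which allows only a few such rows. On any other row, a radiation segment of weight $t^2$ ties together the coarse values on two adjacent slabs. The coarse space must also separate consecutive ports. So between any two of them, some pair of adjacent slabs must have no tie, which is what a clause requires.

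### 3.3. Convergence properties of the constructed system

We first show that a small satisfying set gives a fast method, and then prove a converse.

**Theorem 3.4.** *Let $Z$ satisfy $\Phi$, with $|Z|\le k$. Let $P_i=I$, and let $P_r$ be diagonal with entry $0$ on the rows in $Z$ and $1$ elsewhere. Then $\rho(P)\le\varepsilon$ for $A=A_\Phi$.*

*Proof.* For each clause choose $h_a\in(g_{a-1},g_a]$ with $S_{h_a}\subseteq Z$. Put $h_0=0$ and $h_{L+1}=q+1$. Given $x$ with $\|x\|_A=1$, define

$$
c=x_e\ \text{ on the bus},\qquad c=x_i(\pi_a)\ \text{ on the slabs } h_a\le g<h_{a+1}\quad(0\le a\le L).
$$

Let $y=Pc$ and $z=x-y$. Since $h_a\le g_a<h_{a+1}$,

$$
z_e=0\ \text{ on the bus},\qquad z_i(\pi_a)=0,\qquad z_e(\pi_a)=x_e(\pi_a)-x_i(\pi_a). \tag{3.4}
$$

Each $c_j$ is the value of $x$ at a node joined to the electron unknown of $o$ by at most $n$ edges of weight at least $t$. Also $|x_e(o)|\le\sqrt t$. Thus (3.3) gives

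$$
|c_j-x_e(o)|\le\sqrt{n/t},\qquad |c_j|\le2\sqrt t. \tag{3.5}
$$

Call the edges of weight $t$, together with the ground edge of weight $t^{-1}$, the *main* edges. By (3.4), the energy of $z$ on them is

$$
t\sum_a\bigl(x_e(\pi_a)-x_i(\pi_a)\bigr)^2\le1/t .
$$

On the other edges we bound the energy of $y$.

* Edges of weight $t^2$ contribute nothing. Indeed, $y_e=y_i=c$ is constant on each slab. Along a radiation segment, $c$ can change only if $g=h_a$ for some $a$. In that case $v\in Z$, so $y_r=0$ on the segment.
* An edge of weight $1$ contributes at most $4n/t$. This follows from (3.5), because the radiation weights are constant along rows.
* An edge of weight $t^{-2}$ contributes at most $16/t\le4n/t$.
* The electron–radiation edges contribute only on the rows in $Z$. Their total is at most $kn_xd\cdot4t=\varepsilon^2/25$.

The sum is at most $44n^2/t+\varepsilon^2/25\le\varepsilon^2/16$. The triangle inequality on these edges gives

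$$
\|z\|_A^2\le1/t+(1+\varepsilon/4)^2 .
$$

It remains to bound the last term of (3.1). All electron face weights are at least $1$, and $z_e$ vanishes on the bus. So (3.3) gives $\|z_e\|_2\le n\|z\|_A$. In the network of $\mathcal D$, every electron unknown reaches the ground through a port along at most $n$ edges of weight at least $1$. In the same way, $\|A_e^{-1}\|_2\le n^2$.

We have $z_i=0$ at the ports, and all the remaining exchange weights are at most $1/t$. Writing $z_\alpha=(z_\alpha-z_e)+z_e$ on those edges gives

$$
\|D_\alpha z_\alpha\|_2\le(t^{-1/2}+n/t)\|z\|_A\le2t^{-1/2}\|z\|_A\qquad(\alpha=r,i).
$$

Therefore

$$
\|z\|_{\widetilde M}^2\le\Bigl(1+\frac{16n^2}{t}\Bigr)\Bigl(\frac1t+\bigl(1+\tfrac{\varepsilon}{4}\bigr)^2\Bigr)\le1+\varepsilon .
$$

Lemma 3.1 gives $K(P)\le1+\varepsilon$, and hence $\rho(P)\le\varepsilon$. ∎

**Theorem 3.5.** *If some $P\in\mathcal P(R,B)$ has $\rho(P)\le1-\varepsilon$ for $A=A_\Phi$, then $\operatorname{opt}(\Phi)\le10^4\varepsilon^{-3}k$.*

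*Proof.* We have $K(P)\le1/\varepsilon$. Put

$$
\eta=\sqrt{\frac{6n}{\varepsilon t}},\qquad \delta=B\eta,\qquad\text{so that}\quad \eta\le\delta\le\frac1{500n}.
$$

For $v\le V$, let $p_{v,g}$ be the row sum of $P_r$ at the cell $[v,g]$. The stencil of that cell lies inside slab $g$. Hence every vector $u$ satisfies

$$
\bigl|(P_ru)_{[v,g]}-p_{v,g}u_{[v,g]}\bigr|\le B\operatorname{osc}_gu, \tag{3.6}
$$

where $\operatorname{osc}_gu$ is the maximum minus the minimum of $u$ on slab $g$.

*Step 1: the constant error defines a small set.* We have $\|\mathbf 1\|_A^2\le1/t+3n/t^2\le2/t$. By (3.2), some $c$ satisfies

$$
\|\mathbf 1-Pc\|_{\mathcal D}^2\le\frac6{\varepsilon t}. \tag{3.7}
$$

Apply (3.3) in the network of $\mathcal D$, with $w=1$ and $\ell=n$. It gives $|c_j-1|\le\eta$ for all $j$ and $\operatorname{osc}_gc\le\eta$ for all $g$. It also shows that $P_rc$ varies by at most $\eta$ along each row. Define

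$$
Y_v=(P_rc)_{[v,0]},\qquad Z=\{v\le V:Y_v<1/2\}.
$$

On the rows in $Z$, every entry of $\mathbf 1-P_rc$ is at least $1/4$. Each radiation unknown has ground weight at least $d$ in $\mathcal D$. Thus (3.7) gives $|Z|n_xd/16\le6/(\varepsilon t)$, that is,

$$
|Z|\le9600\,\varepsilon^{-3}k .
$$

By (3.6), $|p_{v,g}c_{[v,g]}-Y_v|\le2\delta$. For $v\notin Z$, divide by $Y_v\ge1/2$ and use $|c_{[v,g]}-1|\le\delta$ to get

$$
\sigma_{v,g}:=p_{v,g}/Y_v\in[1-6\delta,\,1+6\delta]. \tag{3.8}
$$

*Step 2: this set satisfies $\Phi$.* Suppose that clause $a$ fails, so that $S_g\setminus Z\ne\emptyset$ for every $g\in(g_{a-1},g_a]$. Let $x$ be the indicator of the electron and ion unknowns of slab $g_{a-1}$. One edge leaving this set has weight $t$, and the others have weight at most $1$. So $\|x\|_A^2\le t+11n\le2t$, and by (3.2) some $u$ satisfies

$$
\|x-Pu\|_{\mathcal D}^2\le6t/\varepsilon .
$$

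Apply (3.3) with $w=t^2$ and $\ell=n$. Its right-hand side is again at most $\eta$. Since $x_r=0$ and $x_e$ is constant on each slab, we obtain:

* $\operatorname{osc}_gu\le\eta$ for every $g$;
* $|u-1|\le\eta$ on slab $g_{a-1}$, and $|u|\le\eta$ on slab $g_a$;
* $|(P_ru)_{[v,g]}-(P_ru)_{[v,g-1]}|\le\eta$ whenever $v\in S_g$.

For $g\in(g_{a-1},g_a]$ choose $v\in S_g\setminus Z$. By (3.6) and division by $Y_v$,

$$
\bigl|\sigma_{v,g}u_{[v,g]}-\sigma_{v,g-1}u_{[v,g-1]}\bigr|\le6\delta .
$$

Let $U_g$ be the maximum of $|u|$ on slab $g$. If $U_g\le1$, then (3.8) gives

$$
U_{g-1}\le\delta+\frac{(1+6\delta)U_g+6\delta}{1-6\delta}\le U_g+20\delta .
$$

Starting from $U_{g_a}\le\delta$, downward induction gives $U_{g_{a-1}}\le20n\delta\le1/25$. This contradicts $U_{g_{a-1}}\ge1-\eta$. Hence $Z$ satisfies $\Phi$. ∎

The two theorems together give the main result.

**Theorem 3.6.** *Fix $0<\gamma<1/2$ and a positive integer $\beta$, and let $\varepsilon_n=2^{-(\log n)^{1-\gamma}}$. Given a five-point 3-T matrix whose ratio of largest to smallest edge weight is polynomially bounded in $n$, it is NP-hard to distinguish the following cases:*

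1. *some diagonal interpolation with entries in $\{0,1\}$ has $\rho(P)\le\varepsilon_n$;*
2. *every $P\in\mathcal P(n^{1/2-\gamma},n^\beta)$ has $\rho(P)>1-\varepsilon_n$.*

*Unless P = NP, no polynomial-time algorithm returns, for every matrix in case 1, an interpolation in this class with $\rho(P)\le1-\varepsilon_n$.*

*Proof.* Take $(\Phi,k)$ from Lemma 3.3 with parameter $\gamma/2$. We may assume that $s$ is large. Put $C=\lceil1/\gamma\rceil$ and $R=s^C$. Then $s\le n\le6s^{2C+1}$, which implies $R\ge n^{1/2-\gamma}$.

The number $n$ does not depend on $B$ or $\varepsilon$. Take $B=n^\beta$, and choose an integer $1/\varepsilon$ between $1/\varepsilon_n$ and $2/\varepsilon_n$. Then $t$ is polynomial in $n$, and $A_\Phi$ can be built in polynomial time. Since $\log n=O(\log s)$,

$$
10^4\varepsilon^{-3}\le2^{(\log s)^{1-\gamma/2}} .
$$

By Theorem 3.4, the first alternative of Lemma 3.3 gives case 1. By Theorem 3.5, the second gives $\rho(P)>1-\varepsilon\ge1-\varepsilon_n$ throughout $\mathcal P(R,B)$, and hence case 2.

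Given an algorithm as in the last assertion, run it on $A_\Phi$ for its polynomial time bound. Then test whether its output lies in $\mathcal P(R,B)$ and has $\rho(P)\le1-\varepsilon$. This distinguishes the two alternatives. ∎

In case 1 we have $K_*\le2$, and in case 2 we have $K_*\ge1/\varepsilon_n$. Since $\gamma$ is arbitrary, approximating $K_*$ within a factor $2^{(\log n)^{1-\gamma}}$ is NP-hard.

This also limits characteristic analyses of the kind made in [10]. Unless P = NP, no polynomial-time test based on $\rho_s$, $\rho_1$, diagonal dominance, coupling strength or any other feature of $A$ decides whether a fast diagonal interpolation exists.

## 4. Analysis of the factors determining a good interpolation

We now ask which information about $A$ a setup needs. The ideal interpolation is insufficient. On the other hand, one easily computed ratio per unknown reduces the choice to a short list, at a polynomial loss.

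### 4.1. The ideal interpolation does not determine good weights

Take two cells and $t\ge2$. Let $D_r=I$ and $D_i=t^2I$, and give the radiation face weight $t^2$. Give weight $1/t$ to the ion face and to the radiation and ion ground edges. Complete these data in two ways:

* $A^{(1)}$ has electron face weight $t^3$ and electron ground weights $1/t$;
* $A^{(2)}$ has electron face weight $t$ and electron ground weights $t$.

The two matrices differ only in $A_e$. They have the same ideal interpolation and the same value of $\rho_1$.

**Theorem 4.1.** *Both matrices have $K_*=1+O(1/t)$. Every diagonal interpolation has $K(P)>t/450$ for at least one of them. The original rule has $K(P)>t/450$ for $A^{(2)}$.*

*Proof.* Let $P_r=\operatorname{diag}(p_1,p_2)$, and suppose that $K(P)\le t/450$ for $A^{(1)}$. The vector $\mathbf 1$ has energy $6/t$, so (3.2) gives $c$ with $\|\mathbf 1-Pc\|_{\mathcal D}^2\le1/25$. Hence $|1-c_j|\le1/5$ and $|1-p_jc_j|\le1/5$, which forces $p_j\in[2/3,3/2]$. The original rule gives $p_j=t/(t+1)$, which also lies in this interval.

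Now let $p_1,p_2\in[2/3,3/2]$, and suppose that $K(P)\le t/450$ for $A^{(2)}$. The indicator $x$ of the electron and ion unknowns of cell 1 has energy at most $6t$. So some $u$ has $\|x-Pu\|_{\mathcal D}^2\le t^2/25$. Each of $|1-u_1|$, $|u_2|$ and $|p_1u_1-p_2u_2|$ is then at most $1/5$. But the first two bounds give

$$
p_1u_1-p_2u_2\ge\tfrac8{15}-\tfrac3{10}>\tfrac15 ,
$$

a contradiction. This proves both lower bounds.

For the first assertion, take $P_i=I$ and $P_r=pI$. The iteration splits into parts that are even and odd under exchange of the cells. Each part has scalar blocks $a_r,a_i,a_e$, a scalar coarse matrix $a_c$, and Schur complement $S=a_e-1/a_r-t^4/a_i$.

Relaxing $x_r,x_i$ projects the error $A$-orthogonally onto the span of $(1/a_r,\,t^2/a_i,\,1)$. This vector has energy $S$. Relaxing $x_e$ removes energy $S^2/a_e$ and leaves the residual $(1,t^2,0)S/a_e$. Adding the energy removed by the coarse solve and using (2.1), we get

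$$
1-\rho=\frac S{a_e}+\frac S{a_c}\Bigl(\frac{p+t^2}{a_e}\Bigr)^2 . \tag{4.1}
$$

For $A^{(1)}$ take $p=1$. The even part has $a_c=3/t$, $S=3/t+O(t^{-2})$ and $a_e=t^2+1+1/t$. The odd part has $a_e\ge2t^3$ and $a_e-S\le t^2+1$.

For $A^{(2)}$ take $p=0$. With $j=1$ for the even part and $j=3$ for the odd part, we have $a_e=t^2+1+jt$, $S\ge jt$ and $a_c=jt+1+j/t$.

In all four cases, (4.1) gives $\rho=O(1/t)$. ∎

### 4.2. A setup whose loss is independent of the coefficients

Let $A$ be any 3-T matrix. Put $N=3n$, and let $m$ be the number of edges in its network. For an unknown $a$, define

$$
\psi(a)=\max_{\text{paths from }a\text{ to }0}\ \min_{\text{edges }f\text{ of the path}}w_f
$$

in the network of $A$. Define $\phi(a)$ in the same way in the network of $\mathcal D$. Both can be read from maximum spanning trees [11]. Let $\Omega=w_{\max}/w_{\min}$ be the ratio of the largest to the smallest weight in the two networks.

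For $\Lambda\ge1$, call $a$ *slow* if $\phi(a)>\Lambda\psi(a)$. Define a diagonal interpolation $P^\Lambda$ by giving each radiation or ion unknown the weight

* $0$, if it is not slow;
* $1$, if it and the electron unknown of its cell are both slow;
* $\Omega$, if it is slow and the electron unknown of its cell is not.

As $\Lambda$ varies, at most $N+1$ interpolations arise, and forming them needs no linear solve.

The analysis borrows two ideas. Spanning-tree decompositions come from Vaidya's preconditioners and support theory [2]. The association of slow modes with strongly conducting regions is familiar from deflation [15].

**Theorem 4.2.** *For every 3-T matrix,*

$$
\min_{\Lambda\ge1}K(P^\Lambda)\le5184\,N^4m^2\,K_* .
$$

*A diagonal interpolation within twice this bound can be computed in polynomial time. When $m=O(n)$, the loss is $O(n^6)$.*

*Proof.* Fix any diagonal interpolation $Q$, and put

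$$
\Lambda=192N^3mK(Q),\qquad \eta=\sqrt{3NmK(Q)/\Lambda}=\frac1{8N}.
$$

Call a nonempty set $C$ of unknowns a *$\tau$-set* if every edge of $A$ leaving it, including ground edges, has weight at most $\tau$. Then $\psi\le\tau$ on $C$, and $\|\mathbf 1_C\|_A^2\le m\tau$. By (3.2), there is $y^C\in\operatorname{range}(Q)$ with

$$
\sqrt N\,\|\mathbf 1_C-y^C\|_{\mathcal D}\le\eta\sqrt{\Lambda\tau}. \tag{4.2}
$$

*Step 1: slow unknowns in one cell.* Let $a,b$ be distinct slow unknowns of one cell, with $\psi(a)\le\psi(b)$. For $u\in\{a,b\}$, let $C_u$ be the set reachable from $u$ through edges of $A$ heavier than $\psi(u)$. It does not contain the ground, so it is a $\psi(u)$-set.

Apply (3.3) and (4.2) along a path attaining $\phi(v)>\Lambda\psi(v)$. This gives

$$
\bigl|y^{C_u}_v-\mathbf 1_{C_u}(v)\bigr|\le\eta\sqrt{\psi(u)/\psi(v)}\qquad(u,v\in\{a,b\}). \tag{4.3}
$$

Since $Q$ is diagonal, the restrictions to one cell of the vectors in its range are proportional. Hence

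$$
y^{C_a}_a\,y^{C_b}_b=y^{C_a}_b\,y^{C_b}_a .
$$

If $b\notin C_a$, then $a\notin C_b$, because $\psi(a)\le\psi(b)$. In that case (4.3) gives $(1-\eta)^2\le\eta^2$, which is false.

Thus $b\in C_a$, and so $\psi(a)=\psi(b)$. By (4.3), both $y^{C_a}_a$ and $y^{C_a}_b$ lie in $[1-\eta,1+\eta]$. Proportionality now gives, for every $y\in\operatorname{range}(Q)$,

$$
\lambda^{-1}|y_a|\le|y_b|\le\lambda|y_a|,\qquad\lambda=\frac{1+\eta}{1-\eta},\qquad\lambda^N<2. \tag{4.4}
$$

*Step 2: approximation of a $\tau$-set.* Fix a $\tau$-set $C$. Call an edge of $\mathcal D$ *heavy* if its weight exceeds $\Lambda\tau$. Call an unknown an *anchor* if its ground edge in $\mathcal D$ is heavy.

Form a graph $H$ from the heavy face edges, adding a *tie* between any two slow unknowns of the same cell. Let $Y$ be the union of the components of $H$ that contain an anchor in $C$.

Every node of $Y$ is slow and has $\psi\le\tau$. This is immediate for anchors in $C$, and Step 1 carries it across ties. Suppose that it holds at $a$, and that $\{a,b\}$ is a heavy face edge of weight $w$. From $\psi(a)\ge\min\{w,\psi(b)\}$ and $w>\psi(a)$ we get $\psi(b)\le\psi(a)$. Then

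$$
\phi(b)\ge\min\{w,\phi(a)\}>\Lambda\psi(a)\ge\Lambda\psi(b),
$$

so it holds at $b$.

Next, $Y$ contains no anchor outside $C$. Otherwise, take a simple path in $H$ from an anchor $b\notin C$ to an anchor $a\in C$. By (4.2), $|y^C_b|\le\eta$ and $y^C_a\ge1-\eta$. The vector $\mathbf 1_C$ is constant across heavy face edges, so by (3.3) the changes of $y^C$ across those on the path total at most $\eta$. Each tie multiplies $|y^C|$ by at most $\lambda$, by (4.4). Hence

$$
|y^C_a|\le2\eta\lambda^N<4\eta<1-\eta,
$$

a contradiction.

It follows that $\mathbf 1_C-\mathbf 1_Y$ vanishes at all anchors and is constant across all heavy face edges. Its difference across any other edge is at most $2$, so

$$
\|\mathbf 1_C-\mathbf 1_Y\|_{\mathcal D}^2\le4m\Lambda\tau .
$$

In each cell, $Y$ contains either no unknown or exactly the slow ones. Put $c_j=0$ if $Y$ misses cell $j$, put $c_j=1$ if $Y$ contains its electron unknown, and put $c_j=1/\Omega$ otherwise. Then $P^\Lambda c-\mathbf 1_Y$ has entries in $\{0,1/\Omega\}$, and its squared $\mathcal D$-norm is at most $mw_{\max}/\Omega^2\le mw_{\min}\le m\tau$. Therefore

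$$
\|\mathbf 1_C-P^\Lambda c\|_{\mathcal D}\le3\sqrt{m\Lambda\tau}. \tag{4.5}
$$

*Step 3: arbitrary errors.* Root a maximum spanning tree of the network of $A$ at the ground. For each of its $N$ edges $f$, let $C_f$ be the set of unknowns below $f$. This is a $w_f$-set, because a heavier edge leaving it could replace $f$ in the tree.

Every $x$ can be written as $x=\sum_f\xi_f\mathbf 1_{C_f}$, where $\xi_f$ is the difference of $x$ across $f$. Moreover, $\sum_fw_f\xi_f^2\le\|x\|_A^2$. By (4.5),

$$
\min_c\|x-P^\Lambda c\|_{\mathcal D}\le3\sqrt{m\Lambda}\sum_f|\xi_f|\sqrt{w_f}\le3\sqrt{Nm\Lambda}\,\|x\|_A .
$$

Now (3.2) gives

$$
K(P^\Lambda)\le27Nm\Lambda=5184N^4m^2K(Q).
$$

The finite family of interpolations $P^\Lambda$ does not depend on $Q$, so we may take the infimum over $Q$.

Finally, for each member of the family, find the least integer $j\ge0$ with $\rho(P^\Lambda)\le1-2^{-j}$, using the test of Section 2.2. Return a member with the smallest $j$. This loses at most a factor $2$. Since $K(P)\le3\lambda_{\max}(A^{-1}\mathcal D)$ for every $P$, the number of tests is polynomial in the input length. ∎

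## 5. Conclusions

For symmetric 3-T systems with exact block solves, a change of diagonal weights can turn an arbitrarily slow PCTL iteration into an almost direct method. Finding such weights is NP-hard, even approximately. On five-point systems, the best ratio $K(P)/K_*$ that a polynomial-time diagonal setup can guarantee is $O(n^6)$. Unless P = NP, it exceeds $2^{(\log n)^{1-\gamma}}$ for every fixed $\gamma>0$.

We have not closed the gap between these bounds. Theorems 3.4 and 3.5 would turn any polynomial hardness gap for depth-three monotone formulas into a polynomial gap for $K_*$. The lower bound is a worst-case statement about designed face coefficients. It concerns the convergence factor and the condition number, and it does not bound Krylov iteration counts from below.
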